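\documentclass{article}
\usepackage[paper=a4paper,left=30mm,right=30mm,top=25mm,bottom=25mm]{geometry}
\usepackage{lmodern,amsthm,amssymb,mathtools,enumitem,booktabs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\SI}{\mathcal{C}_{\mathrm{SI}}}
\newcommand{\CI}{\mathcal{C}_{\mathrm{CI}}}
\newcommand{\TP}{\mathcal{C}_{\mathrm{MTP}_2}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{\,\mathrm{d}}
\DeclareMathOperator{\sgn}{sgn}

\title{The cost of computing measures of association\\ from copula evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many evaluations of a bivariate copula a deterministic algorithm needs, in the worst case, to compute a measure of association within error $\eps$.
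Over all copulas, the exact order is $\eps^{-1}\log(1/\eps)$ for Spearman's rho and $\eps^{-1}\log^2(1/\eps)$ for Kendall's tau.
The latter is also the cost of recovering the whole copula uniformly, and it does not decrease if arbitrary linear functionals may be queried.
For Chatterjee's $\xi$, which cannot be approximated in this way over all copulas, the exact order is $\eps^{-1}\log(1/\eps)$ for stochastically increasing copulas and $\eps^{-1}$ for copulas with TP$_2$ density.
If the evaluation points are fixed in advance, tau and $\xi$ of a stochastically increasing copula require order $\eps^{-2}$, the cost of the checkerboard approximation.
\end{abstract}

\section{Introduction}

Spearman's rho, Kendall's tau and Chatterjee's xi \cite{chatterjee,dss} are integrals of a copula $C$ and its derivatives.
For most copulas no closed form of these integrals is known, see \cite{ar}, and often all one has is a routine that returns $C(u,v)$.
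The usual remedy is to tabulate $C$ on a grid and pass to a checkerboard or Bernstein copula \cite{li}.
For these, Durrleman et al.\ \cite{durrleman} give matrix formulas for rho and tau, and Rockel \cite{rockel} gives them for xi.
It is also shown in \cite{rockel} that the checkerboard value bounds $\xi(C)$ from below if $C$ has a TP$_2$ density, while the natural candidate for an upper bound, the check--min value, fails.
This raises two questions: when can a measure of association be enclosed from both sides by finitely many values of $C$, and how many values are needed?

We answer them for deterministic algorithms and the worst-case error.
Let $N_\eps$ be the least number of evaluations that guarantees error at most $\eps$ on a class of bivariate copulas, where each evaluation point may depend on the earlier values.
Our main result, Theorem~\ref{thm:main}, gives the orders in Table~\ref{tab:main}.
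For tau and xi the uniform grid needs order $\eps^{-2}$ evaluations, and on stochastically increasing copulas no other fixed set of points does better.
Choosing the points adaptively thus reduces the cost to its square root, up to the logarithms in the table.

\begin{table}[htb]
\centering
\begin{tabular}{lcccc}
\toprule
 & all copulas & SI & CI & MTP$_2$\\
\midrule
Spearman's rho & $\eps^{-1}\log\frac1\eps$ & $\eps^{-1}\log\frac1\eps$ & $\eps^{-1}$ & $O(\eps^{-1})$\\[2pt]
Kendall's tau & $\eps^{-1}\log^2\frac1\eps$ & $\eps^{-1}\log^2\frac1\eps$ & $\eps^{-1}$ & $\eps^{-1}$\\[2pt]
Chatterjee's xi & $\infty$ & $\eps^{-1}\log\frac1\eps$ & $\eps^{-1}$ & $\eps^{-1}$\\[2pt]
$C$ in the uniform norm & $\eps^{-1}\log^2\frac1\eps$ & $\eps^{-1}\log^2\frac1\eps$ & $\eps^{-1}$ & $\eps^{-1}$\\
\bottomrule
\end{tabular}
\caption{Order of $N_\eps$ as $\eps\to0$ for all, stochastically increasing (SI), conditionally increasing (CI) and MTP$_2$ copulas. Each finite entry is both an upper and a lower bound, except for Spearman's rho on MTP$_2$ copulas, where we prove only the upper bound.}
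\label{tab:main}
\end{table}

In Section~\ref{sec:algorithms}, we describe the algorithms, each with an explicit two-sided error bound.
The one for rho is classical quasi-Monte Carlo integration, see \cite{matousek}.
The one for tau adapts the range counting structure of Wei and Yi \cite{weiyi} to the situation where the data can be seen only through evaluations.
For xi we combine an adaptive grid with a transform studied by Ansari \cite{ansari}.
The size of this grid is controlled by an elementary variant of a weak-type estimate of Cohen et al.\ \cite{cdpx}.

In Section~\ref{sec:optimality}, we prove the matching lower bounds.
The entry $\infty$ is the well-known flexibility of shuffles of min \cite{shuffles}, compare \cite{bd}.
The single logarithm comes from Hal\'asz's proof \cite{halasz} of Schmidt's discrepancy theorem \cite{schmidt}, which we carry out within the stochastically increasing copulas.
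The hardest entry is the one for tau.
Theorem~\ref{thm:hidden} shows that, for any $N\ge2$ linear functionals, some checkerboard copula $D$ gives them the same values as the independence copula and yet
\begin{equation}\label{eq:intro}
  \tau(D)\ \ge\ c\,\frac{\log^2N}{N},
\end{equation}
where $c>0$ is an absolute constant.
Consequently, the single number $\tau(C)$ is as expensive as the entire copula, and more expensive than $\rho_S(C)$ by exactly one logarithm.
The closest result we know is that storing all rectangle counts of a planar point set to accuracy $\eps$ takes at least order $\eps^{-1}\log^2(1/\eps)$ bits \cite{weiyi}.
That bound does not give \eqref{eq:intro}, since an evaluation returns a real number and tau itself can be stored in $O(\log(1/\eps))$ bits.
We obtain $D$ by maximizing tau minus a multiple of the relative entropy, a trade-off familiar from minimum information copulas \cite{sukeda}, and by counting eigenvalues of the Hessian at the maximizer.
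We have not optimized any constants, and the value of $c$ that our proof gives is extremely small.

\section{Preliminaries}

This section fixes the classes of copulas, the measures of association and the model of computation.

\subsection{Copulas}

We write $\CC_2$ for the set of bivariate copulas and $\mu_C$ for the probability measure with distribution function $C$, see \cite{nelsen}.
Further, $\Pi(u,v)=uv$, $M(u,v)=\min\{u,v\}$ and $C^\top(u,v)=C(v,u)$.
A copula $C$ is \emph{stochastically increasing} (SI) if $C(\cdot,v)$ is concave for every $v$.
It is \emph{conditionally increasing} (CI) if $C$ and $C^\top$ are SI.
It is \emph{MTP$_2$} if it has a density $d$ with $d(z)d(z')\le d(z\wedge z')d(z\vee z')$, where minimum and maximum are taken coordinatewise.
These classes satisfy $\TP\subset\CI\subset\SI\subset\CC_2$, see \cite[Section~5.2]{nelsen}.

Integrals without a specified measure are Lebesgue integrals over the unit square, and $|\cdot|$ denotes length or area.
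A \emph{dyadic interval} is an interval $[i2^{-j},(i+1)2^{-j})\subset[0,1)$ with integers $i,j\ge0$, and a \emph{dyadic rectangle} is a product of two of them.

\subsection{Checkerboard copulas}

An \emph{$m\times n$-checkerboard copula} has a density that is constant on each cell $[\frac{i-1}m,\frac im)\times[\frac{j-1}n,\frac jn)$.
For $C\in\CC_2$, let $C_n$ be the $n\times n$-checkerboard copula with the same cell masses as $C$.
It is the bilinear interpolant of $C$ on the grid $\{0,\frac1n,\dots,1\}^2$.
Hence $\|C-C_n\|_\infty\le 2/n$, and $C_n$ is SI or CI whenever $C$ is.

\subsection{Measures of association}

For $z=(u,v)$ and $z'=(u',v')$, put $\sigma(z,z')=\sgn(u-u')\sgn(v-v')$.
Spearman's rho, Chatterjee's xi and Kendall's tau are
\begin{gather*}
 \rho_S(C)=12\int C-3,\qquad \xi(C)=6\int(\partial_1C)^2-2,\\
 \tau(C)=\iint\sigma\de\mu_C\de\mu_C=4\int C\de\mu_C-1=1-4\int\partial_1C\,\partial_2C .
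\end{gather*}
We also use the symmetry $\int C\de\mu_D=\int D\de\mu_C$ for $C,D\in\CC_2$, see \cite[Section~5.1]{nelsen}.
Xi is known to be continuous on $\SI$, compare \cite[Theorem~4.5]{siburg}; we need the following quantitative form.

\begin{lemma}[Lipschitz bounds]\label{lem:lip}
Let $C,D\in\CC_2$ and $\delta=\|C-D\|_\infty$.
Then $|\rho_S(C)-\rho_S(D)|\le12\delta$ and $|\tau(C)-\tau(D)|\le8\delta$.
If $C$ and $D$ are SI, then also $|\xi(C)-\xi(D)|\le12\delta$.
\end{lemma}

\begin{proof}
The first bound is immediate.
The second follows from $\tau(C)-\tau(D)=4\int(C-D)\de(\mu_C+\mu_D)$.
For the third, write $\xi(C)-\xi(D)=6\int\partial_1(C+D)\,\partial_1(C-D)$ and integrate by parts in $u$.
The function $C-D$ vanishes at $u=0$ and $u=1$, and $\partial_1(C+D)$ is monotone in $u$ with values in $[0,2]$.
\end{proof}

\subsection{Algorithms and their cost}\label{subsec:model}

An \emph{algorithm} evaluates $C$ exactly at points $p_1,p_2,\ldots\in[0,1]^2$ and then returns an output.
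Each point and the output are deterministic functions of the values seen so far.
The algorithm is \emph{nonadaptive} if the points do not depend on $C$.
Only evaluations are counted.
For $\kappa\in\{\rho_S,\tau,\xi\}$ and $\mathcal A\subset\CC_2$, let $N_\eps(\kappa,\mathcal A)$ be the least $N$ such that some algorithm, for every $C\in\mathcal A$, uses at most $N$ evaluations and returns $\kappa(C)$ with error at most $\eps$.
We include the case $\kappa(C)=C$, with the error measured in $\|\cdot\|_\infty$.

A \emph{linear measurement} is any map $L\colon\CC_2\to\mathbb R$ that preserves convex combinations.
Examples are evaluations, integrals $\int f\de\mu_C$ of bounded measurable functions, and $\rho_S$.

All lower bounds use the standard \emph{fooling argument}.
Suppose that there is a $C_0\in\mathcal A$ such that, for any $N$ points, some $C_1\in\mathcal A$ agrees with $C_0$ at these points while $\kappa(C_0)$ and $\kappa(C_1)$ are more than $2\eps$ apart.
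Then $N_\eps(\kappa,\mathcal A)>N$.
Indeed, take the points that an algorithm uses on $C_0$; it runs identically on $C_1$.
The same applies to linear measurements.
For nonadaptive algorithms, $C_0$ may depend on the points as well.
Our classes are not centrally symmetric, which is why adaptivity can help, see \cite{knu} for the general theory.

\section{Explicit algorithms for measures of association}\label{sec:algorithms}

Throughout this section, $n=2^J$ with an integer $J\ge1$.
All evaluations take place on the grid $\{0,\frac1n,\dots,1\}^2$, but only a small part of it is visited.
The proofs are given in the appendix.

\subsection{Spearman's rho}

Let $P_n$ be the \emph{Hammersley set} of the points $(i/n,i^*/n)$, $0\le i<n$, where $i^*$ arises from $i$ by reversing its $J$ binary digits.
Each dyadic rectangle of area $1/n$ contains exactly one point of $P_n$.
The following classical estimate will also be used for xi.

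\begin{proposition}[Hammersley rule]\label{prop:rho}
For every $C\in\CC_2$,
\[
 \Bigl|\frac1n\sum_{p\in P_n}C(p)-\int C\Bigr|\le\frac{J+1}n .
\]
Thus $n$ evaluations give $\rho_S(C)$ with error at most $12(J+1)/n$.
\end{proposition}

\subsection{Kendall's tau}

For each dyadic interval $I=[a,a')$ with $|I|\ge1/n$, we construct a partition $\mathcal P_I$ of $[0,1)$ into intervals such that $C(a,\cdot)$ and $C(a',\cdot)$ are known at all endpoints and
\begin{equation}\label{eq:light}
 \mu_C(I\times B)\le\frac1n\qquad\text{for all }B\in\mathcal P_I .
\end{equation}
For $I=[0,1)$, take $n$ intervals of equal length; no evaluation is needed.
Now let $|I|>1/n$, let $I_1$ and $I_2$ be the left and right halves of $I$, and let $\mathcal P_I=\{B_1,\dots,B_r\}$ in increasing order.
Evaluate $C((a+a')/2,\cdot)$ at the interior endpoints of $\mathcal P_I$.
This yields the $2\times r$-matrix
\[
 \Delta^I_{i,l}=\mu_C(I_i\times B_l).
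\]
Obtain $\mathcal P_{I_i}$ from $\mathcal P_I$ by merging neighbouring intervals for as long as \eqref{eq:light} stays true with $I_i$ in place of $I$.
Finally, put
\[
 \widehat\tau=2\sum_{|I|>1/n}\ \sum_{l,l'}\sgn(l'-l)\,\Delta^I_{1,l}\,\Delta^I_{2,l'} .
\]

\begin{proposition}[Kendall's tau and uniform recovery]\label{prop:tau}
For every $C\in\CC_2$, this algorithm uses at most $2nJ$ evaluations, and
\[
 |\widehat\tau-\tau(C)|\le\frac{J+2}{2n}.
\]
Moreover, $\|C-D\|_\infty\le(J+1)/n$ for every copula $D$ that agrees with $C$ at the evaluated points.
\end{proposition}

\subsection{Chatterjee's xi for stochastically increasing copulas}

Let $C\in\SI$.
Extend it by $C(u,v)=u$ for $u<0$ and $C(u,v)=v$ for $u>1$, and let $h$ be the right derivative in $u$.
Then $h$ takes values in $[0,1]$, is nonincreasing in $u$ and is nondecreasing in $v$.
For a dyadic square $Q=[x,x+\ell)\times[y,y+\ell)$, four evaluations give
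\[
 \underline h_Q=\frac{C(x+2\ell,y)-C(x+\ell,y)}{\ell},\qquad
 \overline h_Q=\frac{C(x,y+\ell)-C(x-\ell,y+\ell)}{\ell}.
\]
By monotonicity,
\begin{equation}\label{eq:bracket}
 h(x+2\ell,y)\le\underline h_Q\le h(u,v)\le\overline h_Q\le h(x-\ell,y+\ell)\qquad\text{for }(u,v)\in Q .
\end{equation}
Call $Q$ \emph{heavy} for $C$ if $\ell\,(\overline h_Q-\underline h_Q)>1/n$.

\begin{lemma}[Number of heavy squares]\label{lem:heavy}
An SI copula has at most $24n$ heavy squares.
\end{lemma}

Starting from the unit square, split every heavy square into its four quarters, and call the resulting squares \emph{leaves}.
For $(t,v)\in P_n$, consider the leaves $Q$ that meet the horizontal line at height $v$ and satisfy $\underline h_Q>t$.
Let $\widehat u(t,v)$ be the first coordinate of their rightmost edge, or $0$ if there is no such leaf.
Put
\[
 \widehat\xi=4-\frac{12}n\sum_{(t,v)\in P_n}\Bigl(v+t\,\widehat u(t,v)-C\bigl(\widehat u(t,v),v\bigr)\Bigr).
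\]

\begin{proposition}[Chatterjee's xi for SI copulas]\label{prop:xi}
For every $C\in\SI$, this algorithm uses at most $389n$ evaluations, and
\[
 |\widehat\xi-\xi(C)|\le\frac{12(J+147)}n .
\]
\end{proposition}

\subsection{Conditionally increasing copulas}

For $C\in\CI$, split a square if it is heavy for $C$ or if its transpose is heavy for $C^\top$.
Then evaluate $C$ at the lower left corner of each leaf.

\begin{proposition}[Recovery of CI copulas]\label{prop:ci}
For every $C\in\CI$, this algorithm uses at most $1800n$ evaluations.
Every $D\in\CI$ that agrees with $C$ at the evaluated points satisfies $\|C-D\|_\infty\le2/n$.
In particular, $\rho_S(D)$, $\tau(D)$ and $\xi(D)$ are within $24/n$ of the corresponding values for $C$.
\end{proposition}

In Propositions~\ref{prop:tau} and~\ref{prop:ci}, one can take for $D$ an $n\times n$-checkerboard copula, because $C_n$ is admissible.
Finding one is a linear feasibility problem for the matrix of cell masses, and the formulas of \cite[Proposition~3.3]{rockel} then apply to it.

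\section{Optimality of the algorithms}\label{sec:optimality}

We first prove \eqref{eq:intro} in Section~\ref{subsec:hidden}, and then establish Table~\ref{tab:main} in Section~\ref{subsec:main}.

\subsection{Checkerboard copulas with hidden concordance}\label{subsec:hidden}

Call a copula $D$ \emph{$m$-flat} if, for every $v$, the function $\partial_1D(\cdot,v)$ is constant on each interval $(\frac{i-1}m,\frac im)$ and satisfies $|\partial_1D(\cdot,v)-v|\le1/m$.
This property will later allow us to pass to SI copulas.

\begin{theorem}[Concordance hidden from linear measurements]\label{thm:hidden}
Let $\beta=4096$ and $b=2^\beta$.
Let $k\ge b$ be an integer and $m=b^k$.
For any linear measurements $L_1,\dots,L_N$ with $N\le km^2$, there is an $m$-flat $m\times bm^2$-checkerboard copula $D$ such that
\[
 L_i(D)=L_i(\Pi)\quad\text{for }i=1,\dots,N,\qquad\text{and}\qquad \tau(D)\ge\frac{k}{16\,b^5m^2}.
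\]
\end{theorem}

Taking the smallest admissible $k$ gives \eqref{eq:intro}.
The idea of the proof is as follows.
Among the copulas consistent with the measurements, we maximize tau minus $\eta$ times the relative entropy.
If the maximizer had small entropy, it would be nearly uniform in most dyadic rectangles of area $m^{-2}$, of many different shapes.
Each such rectangle supplies directions in which tau is strictly convex, and there are too many of them for the constraints to exclude.
So the entropy is of order at least $k$, and this forces tau to be of order at least $\eta k$.

\begin{proof}
Put $K=2\beta k$, so that $2^K=m^2$.

\medskip\noindent\textbf{Step 1: The constraints.}
Let $\mathcal V$ be the space of functions that are constant on the cells of the $m\times bm^2$ grid.
Consider those $f\in\mathcal V$ that integrate to zero over
\begin{enumerate}[label=(\alph*),nosep]
\item each of the $(K+2)2^{K+1}$ dyadic rectangles of area $2^{-K-1}$, and
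\item each of the $bm^2$ horizontal strips of the grid.
\end{enumerate}
By (a), such an $f$ integrates to zero over every larger dyadic rectangle, including the vertical strips and the squares of the $m\times m$ grid.
Hence, whenever $d=1+f\ge0$, it is the density of a checkerboard copula $D$.
This copula has $\partial_1D(u,v)=v$ at all multiples $v$ of $1/m$, so it is $m$-flat by monotonicity in $v$.

The conditions $L_i(D)=L_i(\Pi)$ are $N$ further homogeneous linear conditions on $f$.
Let $\mathcal V_0\subset\mathcal V$ be the subspace defined by all conditions together.
Since $k\ge b$, its codimension $r$ satisfies
\begin{equation}\label{eq:codim}
 r\le(2K+4+b+k)\,2^K\le4K2^K .
\end{equation}

\medskip\noindent\textbf{Step 2: The maximizer.}
Put $H(d)=\int d\log d$ and $\eta=2/(bm^2)$.
Let $d$ maximize $\tau(D)-\eta H(d)$ on the compact polytope $\{d\in1+\mathcal V_0:d\ge0\}$, and write $\mu=\mu_D$.
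Comparison with the constant density $1$ gives $\tau(D)\ge\eta H(d)$.
It therefore suffices to derive a contradiction from the assumption
\begin{equation}\label{eq:smallH}
 H(d)\le\frac{k}{32\,b^4}.
\end{equation}

The maximizer is strictly positive.
Otherwise $H((1-t)d+t)$ would have right derivative $-\infty$ at $t=0$, whereas tau is a polynomial in $t$.
Equip $\mathcal V$ with the inner product of $L^2(\mu)$.
If $g\in\mathcal V$ and $gd\in\mathcal V_0$, then $(1+tg)d$ lies in the polytope for small $|t|$.
The second derivative of the objective at $t=0$ is nonpositive, that is,
\begin{equation}\label{eq:hessian}
 \iint\sigma(z,z')\,g(z)g(z')\de\mu(z)\de\mu(z')\le\frac\eta2\|g\|^2 .
\end{equation}
These functions $g$ form a subspace of codimension $r$.

\medskip\noindent\textbf{Step 3: An eigenvalue bound.}
Call $z,z'$ \emph{close} if they lie in a common dyadic rectangle of area $2^{-K}$.
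Define a symmetric operator $A$ on $\mathcal V$ by
\[
 \langle Ag,g'\rangle=\iint_{z,z'\text{ close}}\sigma(z,z')\,g(z)g'(z')\de\mu(z)\de\mu(z').
\]
Suppose the first coordinates of $z,z'$ share exactly $i$ leading binary digits and the second coordinates share exactly $i'$.
The points fail to be close precisely when $i+i'\le K-1$.
The pairs with given $(i,i')$ form a disjoint union of sets $R\times R'$ on which $\sigma$ is constant, where $R,R'$ are dyadic rectangles of area $2^{-i-i'-2}$.
By (a), pairs that are not close thus contribute nothing to \eqref{eq:hessian}.
So $\langle Ag,g\rangle\le\frac\eta2\|g\|^2$ on a subspace of codimension $r$, and at most $r$ eigenvalues of $A$ exceed $\eta/2$.

There are $(K+1)2^K$ dyadic rectangles of area $2^{-K}$, and each has $\mu$-mass $2^{-K}$.
Hence the Hilbert--Schmidt norm satisfies
\[
 \|A\|_{\mathrm{HS}}^2\le(\mu\otimes\mu)(z,z'\text{ close})\le(K+1)2^{-K}.
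\]
By \eqref{eq:codim} and the Cauchy--Schwarz inequality, the eigenvalues exceeding $\eta/2$ have sum at most $2\sqrt{K(K+1)}\le6\beta k$.

Now let $g_1,\dots,g_\nu\in\mathcal V$ satisfy
\begin{equation}\label{eq:bessel}
 \Bigl\|\sum_\alpha x_\alpha g_\alpha\Bigr\|^2\le\sum_\alpha x_\alpha^2\qquad\text{for all }x\in\mathbb R^\nu .
\end{equation}
Let $(e_l)$ be an orthonormal eigenbasis of $A$ with eigenvalues $a_l$.
By \eqref{eq:bessel}, the weights $w_l=\sum_\alpha\langle g_\alpha,e_l\rangle^2$ lie in $[0,1]$ and have sum at most $\nu$.
Therefore
\begin{equation}\label{eq:kyfan}
 \sum_\alpha\langle Ag_\alpha,g_\alpha\rangle=\sum_lw_la_l\le6\beta k+\frac{\nu\eta}2 .
\end{equation}
The remaining steps construct a family that violates \eqref{eq:kyfan}.

\medskip\noindent\textbf{Step 4: Many rectangles are nearly uniform.}
Let $(U,V)\sim\mu$, with leading base-$b$ digits $U_1,\dots,U_k$ and $V_1,\dots,V_{2k+1}$.
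These digits identify the cell of the grid, and $H(d)$ is the Kullback--Leibler divergence of their joint law from the uniform law.
For $j=1,\dots,k$, let $\mathcal R_j$ be the partition of the square according to $U_1,\dots,U_{j-1}$ and $V_1,\dots,V_{2k-j+1}$.
Its members are dyadic rectangles of area and $\mu$-mass $m^{-2}$.
The next digits in the two coordinates are
\[
 X_j=U_j,\qquad Y_j=V_{2k-j+2}.
\]
Let $\mathcal F_j$ be generated by $U_1,\dots,U_{j-1}$ and all of $V_1,\dots,V_{2k+1}$.
Let $\mathcal G_j$ be generated by $V_1,\dots,V_{2k-j+1}$ and all of $U_1,\dots,U_k$.
Let $\delta_j$ be the $\ell^1$-distance between the conditional law of $X_j$ given $\mathcal F_j$ and the uniform law.
Define $\delta_j'$ likewise for $Y_j$ given $\mathcal G_j$.

Apply the chain rule for the divergence twice, once revealing the digits of $V$ first and once those of $U$.
With Pinsker's inequality, this gives $\sum_j\E\delta_j^2\le2H(d)$ and $\sum_j\E(\delta_j')^2\le2H(d)$.
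By \eqref{eq:smallH},
\[
 \sum_{j=1}^k\E[\delta_j+\delta_j']\le2\sqrt{2kH(d)}\le\frac k{2b^2}.
\]
Call $R\in\mathcal R_j$ \emph{good} if $\E[\delta_j+\delta_j'\mid R]\le b^{-2}$.
By Markov's inequality, at least half of the $km^2$ pairs $(j,R)$ are good.

For a good $R$, let $\pi_R$ be the law of $(X_j,Y_j)$ given $R$.
Since $R$ and $Y_j$ are $\mathcal F_j$-measurable, $\pi_R$ is within $\E[\delta_j\mid R]$ in $\ell^1$ of the product of the uniform law and the law of $Y_j$ given $R$.
Since $R\in\mathcal G_j$, the latter law is within $\E[\delta_j'\mid R]$ of uniform.
Hence
\begin{equation}\label{eq:good}
 \sum_{x,y=0}^{b-1}\bigl|\pi_R(x,y)-b^{-2}\bigr|\le b^{-2},\qquad\text{and in particular}\qquad\pi_R(x,y)\le2b^{-2}.
\end{equation}

\medskip\noindent\textbf{Step 5: The test functions.}
For integers $1\le p,q\le\sqrt b$, let
\[
 \phi_{p,q}(x,y)=\sqrt2\,\cos\frac{2\pi(px-qy)}b,\qquad x,y\in\{0,\dots,b-1\}.
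\]
These $b$ functions are orthonormal under the uniform law, and they have mean zero in $x$ for every $y$.
For each good $(j,R)$, define
\[
 g_{j,R,p,q}=\frac m{\sqrt2}\,\1_R\,\Bigl(\phi_{p,q}(X_j,Y_j)-\E\bigl[\phi_{p,q}(X_j,Y_j)\bigm|\mathcal F_j\bigr]\Bigr)\in\mathcal V .
\]
The conditional expectation is at most $\sqrt2\,\delta_j$ in absolute value.

Functions with different $j$ are orthogonal, because they are martingale differences for the filtration $(\mathcal F_j)$.
Functions with the same $j$ and different $R$ have disjoint supports.
For fixed $(j,R)$, subtracting a conditional expectation does not increase the norm, so \eqref{eq:good} gives
\[
 \Bigl\|\sum_{p,q}x_{p,q}\,g_{j,R,p,q}\Bigr\|^2\le\frac12\int\Bigl(\sum_{p,q}x_{p,q}\phi_{p,q}\Bigr)^2\de\pi_R\le\sum_{p,q}x_{p,q}^2 .
\]
Thus the family satisfies \eqref{eq:bessel}.
It has $\nu\le kbm^2$ members, so the right-hand side of \eqref{eq:kyfan} is at most $(6\beta+1)k$.

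\medskip\noindent\textbf{Step 6: The contradiction.}
Let $g=g_{j,R,p,q}$, and let $\widetilde\phi$ be the bracket in its definition.
Any two points of $R$ are close.
Therefore
\[
 2m^2\langle Ag,g\rangle=\E\bigl[\sigma(Z,Z')\,\widetilde\phi(Z)\,\widetilde\phi(Z')\bigr],
\]
where $Z,Z'$ are independent with law $\mu(\cdot\mid R)$.
Denote their digits $(X_j,Y_j)$ by $(X,Y)$ and $(X',Y')$.
We make three replacements in this expectation.
\begin{itemize}[nosep]
\item Replace $\widetilde\phi$ by $\phi_{p,q}$. As $|\phi_{p,q}|\le\sqrt2$ and $|\widetilde\phi|\le2\sqrt2$, the error is at most $6\,\E[\delta_j\mid R]\le6b^{-2}$.
\item Replace $\sigma$ by $\sgn(X-X')\sgn(Y-Y')$. The two differ only if $X=X'$ or $Y=Y'$, and then by at most $1$. By \eqref{eq:good} this event has probability at most $4/b$, so the error is at most $8/b$.
\item Replace $\pi_R$ by the uniform law. By \eqref{eq:good}, the error is at most $4b^{-2}$.
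\end{itemize}
The total error is at most $9/b$.

To evaluate the resulting expression, use $2\cos\theta\cos\theta'=\cos(\theta+\theta')+\cos(\theta-\theta')$.
The first term is symmetric in $X,X'$ and contributes nothing.
For the second,
\[
 \sum_{x,x'=0}^{b-1}\sgn(x-x')\,e^{2\pi\mathrm ip(x-x')/b}=2\mathrm i\sum_{t=1}^{b-1}(b-t)\sin\frac{2\pi pt}b=\mathrm i\,b\cot\frac{\pi p}b ,
\]
and the sum over $y,y'$ is the complex conjugate of this with $q$ in place of $p$.
Since $\cot(\pi p/b)\ge b/(4p)$ for $p\le b/4$, we obtain
\[
 2m^2\langle Ag,g\rangle\ge\frac1{b^2}\cot\frac{\pi p}b\cot\frac{\pi q}b-\frac9b\ge\frac1{16pq}-\frac9b .
\]
Sum over $p,q\le\sqrt b$ and over the at least $km^2/2$ good pairs $(j,R)$.
This gives
\[
 \sum_\alpha\langle Ag_\alpha,g_\alpha\rangle\ge\frac k4\Bigl(\frac{(\beta\log2)^2}{64}-9\Bigr)>31000\,k>(6\beta+1)k ,
\]
which contradicts \eqref{eq:kyfan}.
Hence \eqref{eq:smallH} is false, and $\tau(D)\ge\eta H(d)\ge k/(16b^5m^2)$.
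\end{proof}

\subsection{The exact cost}\label{subsec:main}

We need two more lemmas, both proved in the appendix.
The first turns flat copulas into SI copulas.
Let $\theta_m$ be the piecewise linear interpolant of $u(1-u)$ at the multiples of $1/m$, and let $\psi(v)=\min\{v,1-v,\frac14\}$.
For $D\in\CC_2$, put
\[
 \Lambda_mD(u,v)=uv+\theta_m(u)\psi(v)+\tfrac14\,(D-\Pi)\bigl(u,2v-\tfrac12\bigr),
\]
where the last term is understood to be zero for $v\notin[\frac14,\frac34]$.

\begin{lemma}[Transfer to SI copulas]\label{lem:lift}
The map $\Lambda_m$ sends $\CC_2$ to $\CC_2$ and preserves convex combinations.
If $D$ is $m$-flat, then $\Lambda_mD$ is SI and
\begin{align*}
 \rho_S(\Lambda_mD)-\rho_S(\Lambda_m\Pi)&=\tfrac18\rho_S(D),\\
 \tau(\Lambda_mD)-\tau(\Lambda_m\Pi)&=\tfrac1{16}\tau(D)+\tfrac1{24}\rho_S(D),\\
 \xi(\Lambda_mD)-\xi(\Lambda_m\Pi)&\ge\tfrac1{16}\rho_S(D).
\end{align*}
\end{lemma}

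The second records that Hal\'asz's Riesz product \cite{halasz} is the density of a flat copula.

\begin{lemma}[Riesz product copula]\label{lem:riesz}
Let $m=2^k$ with an integer $k\ge1$.
For any set of at most $m^2/2$ points, there is an $m$-flat copula $D$ that agrees with $\Pi$ at these points and has $\rho_S(D)\ge k/(32m^2)$.
\end{lemma}

\begin{theorem}[Exact cost of measures of association]\label{thm:main}
For deterministic algorithms and $\eps\to0$, the following hold, where $\asymp$ means equality up to absolute constant factors.
\begin{enumerate}[label=(\roman*)]
\item\label{it:tau} For $\mathcal A\in\{\CC_2,\SI\}$,
\[
 N_\eps(\tau,\mathcal A)\asymp\eps^{-1}\log^2(1/\eps).
\]
The same holds for recovering $C$ in the uniform norm. Both statements remain true if the algorithm may use arbitrary linear measurements.
\item\label{it:log} $N_\eps(\rho_S,\CC_2)\asymp N_\eps(\rho_S,\SI)\asymp N_\eps(\xi,\SI)\asymp\eps^{-1}\log(1/\eps)$.
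\item\label{it:ci} On $\CI$, the cost of each of $\rho_S$, $\tau$, $\xi$ and of uniform recovery is $\asymp\eps^{-1}$. On $\TP$, the same holds for $\tau$, $\xi$ and uniform recovery.
\item\label{it:inf} $N_\eps(\xi,\CC_2)=\infty$ for every $\eps<1/2$.
\item\label{it:non} For nonadaptive algorithms, the cost of $\tau$ on $\CC_2$, and of $\tau$ and $\xi$ on $\SI$, is $\asymp\eps^{-2}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\ref{it:tau}
The upper bounds follow from Proposition~\ref{prop:tau} with $n\asymp\eps^{-1}\log(1/\eps)$.
For the lower bounds, let $k,b,m$ be as in Theorem~\ref{thm:hidden} and put $C_0=\Lambda_m\Pi$.
Given $N<km^2$ linear measurements $L_i$, apply Theorem~\ref{thm:hidden} to the $N+1$ measurements $L_i\circ\Lambda_m$ and $\rho_S$.
By Lemma~\ref{lem:lift}, the copula $C_1=\Lambda_mD$ is SI, has $L_i(C_1)=L_i(C_0)$ for all $i$, and satisfies
\[
 \tau(C_1)-\tau(C_0)\ge\frac{k}{256\,b^5m^2}.
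\]
By Lemma~\ref{lem:lip}, $\|C_1-C_0\|_\infty$ is at least an eighth of this.
For small $\eps$, choose the largest $k$ for which the right-hand side exceeds $16\eps$.
Then $k\asymp\log(1/\eps)$ and $m^2\asymp k/\eps$.
The fooling argument shows that at least $km^2\asymp\eps^{-1}\log^2(1/\eps)$ measurements are needed.

\smallskip
\ref{it:log}
The upper bounds are Propositions~\ref{prop:rho} and~\ref{prop:xi}.
For the lower bounds, let $m=2^k$ and $C_0=\Lambda_m\Pi$.
Given at most $m^2/2$ points, apply Lemma~\ref{lem:riesz} to the images of those with $v\in[\frac14,\frac34]$ under $(u,v)\mapsto(u,2v-\frac12)$.
Then $\Lambda_mD$ is SI and agrees with $C_0$ at all given points.
By Lemma~\ref{lem:lift}, both its rho and its xi exceed those of $C_0$ by at least $k/(512m^2)$.
The largest $k$ for which this exceeds $2\eps$ has $m^2\asymp\eps^{-1}\log(1/\eps)$.

\smallskip
\ref{it:ci}
The upper bounds are Proposition~\ref{prop:ci}.
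For a partition of $[0,1)$ into intervals $I_i$, the density $\sum_i|I_i|^{-1}\1_{I_i\times I_i}$ defines an MTP$_2$ copula, and direct integration gives
\begin{equation}\label{eq:ordinal}
 \tau=\xi=1-\sum_i|I_i|^2 .
\end{equation}
Let $C_0$ correspond to $2N$ equal intervals.
For any $N$ points, at least $N$ of the squares $I_i\times I_i$ contain none of them in their interior.
Halving $N$ such intervals changes the copula only inside these squares, and it raises \eqref{eq:ordinal} by $1/(8N)$.
Together with Lemma~\ref{lem:lip}, this gives the lower bounds for tau, xi and uniform recovery on $\TP$, and hence on $\CI$.

For rho on $\CI$, take $C_0(u,v)=uv+\frac12uv(1-u)(1-v)$.
This CI copula has density at least $\frac12$, and $\partial_1^2C_0,\partial_2^2C_0\le-\frac3{16}$ on $[\frac14,\frac34]^2$.
Fix a smooth $w\ge0$, not identically zero, with compact support in $(0,1)^2$ and all second derivatives bounded by $\frac18$.
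Divide $[\frac14,\frac34]^2$ into $n^2$ squares of side $\ell=1/(2n)$, where $n=\lceil\sqrt{2N}\rceil$.
On each square that has none of $N$ given points in its interior, add a translate of $\ell^2w(\cdot/\ell)$.
The result is a CI copula with the same values at the points.
Its rho is larger by at least $6n^2\ell^4\int w\asymp1/N$.

\smallskip
\ref{it:inf}
This is the construction of \cite{shuffles}.
Cut the two axes at the coordinates of the given points into intervals $I_i$ and $B_j$.
Divide each $I_i$ into intervals $I_{i,j}$ and each $B_j$ into intervals $B_{i,j}$, both of length $|I_i||B_j|$.
Let $f$ translate $I_{i,j}$ onto $B_{i,j}$.
For uniform $U$, the copula of $(U,f(U))$ agrees with $\Pi$ at all given points.
It has $\xi=1$, whereas $\xi(\Pi)=0$.

\smallskip
\ref{it:non}
The upper bounds follow by applying Lemma~\ref{lem:lip} to $C$ and $C_n$.
For the lower bounds, let $N$ points be given, and let $n$ be the least multiple of $4$ with $n^2\ge16N$.
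Consider the $n^2/8$ disjoint cells
\[
 Q_{r,j}=\Bigl(\frac{j+r}n,\frac{j+r+1}n\Bigr)\times\Bigl(\frac jn,\frac{j+1}n\Bigr),\qquad 1\le r\le\frac n4,\quad\frac n4\le j<\frac{3n}4 .
\]
For some $r$, at least $n/4$ of the cells $Q_{r,j}$ contain none of the points.
Fix this $r$ and put $\gamma_\pm(v)=v\pm4r\psi(v)/n$.
These are nondecreasing maps of $[0,1]$ onto itself with $\gamma_++\gamma_-=2v$.
Hence, for every SI copula $O$,
\[
 C^O(u,v)=\tfrac12O\bigl(u,\gamma_+(v)\bigr)+\tfrac12M\bigl(u,\gamma_-(v)\bigr)
\]
is an SI copula.

Let $O$ arise from $M$ by spreading the mass uniformly over the square $[\frac{j+r}n,\frac{j+r+1}n]^2$ for each empty cell $Q_{r,j}$.
Then $O$ is SI, and $C^O=C^M$ outside the empty cells.
Inside such a cell we have $\gamma_-(v)<u$.
In local coordinates $(x,y)\in(0,1)^2$, the pair of partial derivatives therefore changes from
\[
 \bigl(\tfrac12\1_{\{x<y\}},\ \tfrac12+\tfrac12\1_{\{x>y\}}\bigr)\qquad\text{to}\qquad\bigl(\tfrac y2,\ \tfrac12+\tfrac x2\bigr).
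\]
The cell average of $(\partial_1C)^2$ drops by $\frac1{24}$, and that of $\partial_1C\,\partial_2C$ rises by $\frac1{16}$.
So each empty cell lowers both xi and tau by $1/(4n^2)$.
The total change is at least $1/(16n)\asymp N^{-1/2}$.
\end{proof}

Part \ref{it:non} concerns SI copulas.
The following example shows that the uniform grid is just as costly under the MTP$_2$ assumption of \cite{rockel}, where order $\eps^{-1}$ is attainable.

\begin{example}[Uniform grids under MTP$_2$]
Let $C$ be the MTP$_2$ copula in \eqref{eq:ordinal} with $2n$ equal intervals, so that $\tau(C)=\xi(C)=1-1/(2n)$.
On the $n\times n$ grid it agrees with both $C_n$ and $M$.
For these copulas, tau and xi equal $1-1/n$ and $1$, respectively.
Hence no formula based on the $n\times n$ cell masses has worst-case error below $1/(2n)$ on $\TP$, although it uses order $n^2$ values.
Proposition~\ref{prop:ci} achieves error $O(1/n)$ with $O(n)$ values.
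\end{example}

We have not determined the exact order for Spearman's rho on $\TP$.
Randomized algorithms and copulas of higher dimension are also outside the scope of Theorem~\ref{thm:main}.

\section{Appendix}

\begin{proof}[Proof of Proposition~\ref{prop:rho}]
We have $C(p)=\int\1_{\{p\ge z\}}\de\mu_C(z)$.
By Fubini's theorem, it suffices to show for $(x,y)\in(0,1)^2$ that the fraction of $P_n$ in $[x,1)\times[y,1)$ differs from the area of this set by at most $(J+1)/n$.
Split $[x,1)$ into an interval of length less than $1/n$ and at most $J$ dyadic intervals $I$ with $|I|\ge1/n$.
The first piece contributes an error of at most $1/n$.
Each $I\times[y,1)$ consists of whole dyadic rectangles of area $1/n$ and a part of one more, so it also contributes at most $1/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tau}]
After merging, any two neighbouring intervals of $\mathcal P_I$ together carry mass more than $1/n$ in the strip over $I$.
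The strip has mass $|I|$, and $n|I|$ is an integer, so $\mathcal P_I$ has at most $2n|I|$ members.
Each of the $J$ lengths $|I|>1/n$ therefore costs at most $2n$ evaluations.

Draw two independent points from $\mu_C$.
With probability $1/n$, their first coordinates lie in the same dyadic interval of length $1/n$.
Otherwise there is a unique dyadic $I$ with $|I|>1/n$ such that one of them lies in $I_1$ and the other in $I_2$.
In that case the sign $\sigma$ is the one used in $\widehat\tau$, unless both second coordinates lie in the same $B_l\in\mathcal P_I$.
By \eqref{eq:light},
\[
 |\widehat\tau-\tau(C)|\le\frac1n+2\sum_{I,l}\Delta^I_{1,l}\Delta^I_{2,l}\le\frac1n+\frac12\sum_{I,l}\mu_C(I\times B_l)^2\le\frac1n+\frac J{2n}.
\]

Finally, let $D$ agree with $C$ at the evaluated points, and let $u<1$.
Split $[0,u)$ into at most $J$ dyadic intervals $I$ with $|I|\ge1/n$ and a remainder of length less than $1/n$.
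The functions $v\mapsto\mu_C(I\times[0,v))$ and $v\mapsto\mu_D(I\times[0,v))$ are nondecreasing and agree at the endpoints of $\mathcal P_I$.
By \eqref{eq:light}, they differ by at most $1/n$.
The remainder contributes at most $1/n$ as well.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:heavy}]
A heavy square has side $\ell>1/n$, so there are finitely many.
Extend $h$ by $h(u,v)=h(u,0)$ for $v<0$ and $h(u,v)=h(u,1)$ for $v>1$.
For each $s$, the function $g_s(t)=h(t,s-t)$ is nonincreasing with values in $[0,1]$.
To a heavy square $Q=[x,x+\ell)\times[y,y+\ell)$ with side $\ell=\ell_Q$, attach the intervals
\[
 S_Q=[x+y,\,x+y+\ell),\qquad Z_Q=(x-\ell,\,x+2\ell).
\]
For $s\in S_Q$, monotonicity and \eqref{eq:bracket} give
\begin{equation}\label{eq:drop}
 g_s(x-\ell)-g_s(x+2\ell)\ge h(x-\ell,y+\ell)-h(x+2\ell,y)>\frac1{n\ell}.
\end{equation}

Fix $s$ and go through the heavy squares with $s\in S_Q$ in order of increasing side.
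Select $Q$ if $Z_Q$ is disjoint from the intervals selected so far.
By \eqref{eq:drop}, the selected squares satisfy $\sum1/\ell_Q\le n$.
For every heavy $Q$ with $s\in S_Q$, the interval $Z_Q$ meets $Z_{Q_0}$ for some selected $Q_0$ with $\ell_{Q_0}\le\ell_Q$.
Given $Q_0$ and a side $\ell\ge\ell_{Q_0}$, this leaves at most six values of $x$, and $s$ then determines $y$.
Summing over the dyadic values of $\ell$, we get
\[
 \sum_{Q\text{ heavy}}\frac{\1_{S_Q}(s)}{\ell_Q}\le\sum_{Q_0\text{ selected}}\frac{12}{\ell_{Q_0}}\le12n .
\]
Integrate over $s\in[0,2)$.
Since $|S_Q|=\ell_Q$, the left-hand side becomes the number of heavy squares.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:xi}]
By Lemma~\ref{lem:heavy}, at most $97n$ squares are tested and there are at most $73n$ leaves, each of side at least $1/n$.
The tests and the sum over $P_n$ use at most $4\cdot97n+n=389n$ evaluations.

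Define
\[
 T(t,v)=\int_0^1\min\{h(u,v),t\}\de u=v-\int_0^1\bigl(h(u,v)-t\bigr)_+\de u .
\]
Up to the order of the arguments, this is the upper product of $C$ with $\Pi$ studied in \cite{ansari}.
It has the boundary values of a copula.
It is $2$-increasing, because the minimum is $2$-increasing and $h$ is nondecreasing in $v$.
So $T$ is a copula.
From $\int_0^1\min\{h,t\}\de t=h-h^2/2$ and $\int h=1/2$, we get
\begin{equation}\label{eq:dual}
 \xi(C)=4-12\int T .
\end{equation}

Let $(t,v)\in P_n$, write $\widehat u=\widehat u(t,v)$, and put $\widehat T(t,v)=v+t\widehat u-C(\widehat u,v)$.
By \eqref{eq:bracket} and monotonicity, $h(u,v)>t$ for $0\le u<\widehat u$.
Hence
\[
 \widehat T(t,v)-T(t,v)=\int_{\widehat u}^1\bigl(h(u,v)-t\bigr)_+\de u\ge0 .
\]
Each leaf $Q=[x,x+\ell)\times[y,y+\ell)$ traversed by this integral has $\underline h_Q\le t$.
It contributes at most $\ell(\overline h_Q-\underline h_Q)\le1/n$, and it contributes nothing unless
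\[
 (t,v)\in[\underline h_Q,\overline h_Q)\times[y,y+\ell).
\]
The first factor has length at most $1/(n\ell)$.
So this set is covered by two dyadic rectangles of area $1/n$, and it contains at most two points of $P_n$.
Summing over the leaves gives
\[
 0\le\frac1n\sum_{p\in P_n}\bigl(\widehat T(p)-T(p)\bigr)\le\frac1n\cdot\frac2n\cdot73n=\frac{146}n .
\]
The claim follows from \eqref{eq:dual} and Proposition~\ref{prop:rho} applied to $T$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ci}]
By Lemma~\ref{lem:heavy} for $C$ and $C^\top$, at most $48n$ squares are split.
So at most $193n$ squares are tested, and each requires at most nine evaluations.
Let $Q$ be a leaf with side $\ell$.
The bounds $\underline h_Q$ and $\overline h_Q$ are the same for $C$ and $D$, so by \eqref{eq:bracket} their right derivatives in $u$ differ by at most $1/(n\ell)$ on $Q$.
The same holds for the right derivatives in $v$.
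Since $C=D$ at the lower left corner, $|C-D|\le2/n$ on $Q$.
Lemma~\ref{lem:lip} gives the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Write $\Lambda_mD=C_0+G$ with $C_0=\Lambda_m\Pi$.
The function $C_0$ is a copula with density $1+\theta_m'\psi'\ge0$, and this density equals $1$ on the band $[0,1]\times[\frac14,\frac34]$.
The function $G$ vanishes outside the band and on its boundary.
Adding it replaces half of the Lebesgue measure on the band by a quarter of the image of $\mu_D$ under $(u,w)\mapsto(u,\frac w2+\frac14)$.
So $\Lambda_mD$ is a copula, and it clearly depends affinely on $D$.

Let $D$ be $m$-flat.
Outside the band, concavity in $u$ follows from that of $\theta_m$.
On the band,
\[
 \partial_1\Lambda_mD(u,v)=v+\tfrac14\theta_m'(u)+\tfrac14\bigl(\partial_1D(u,w)-w\bigr),\qquad w=2v-\tfrac12 .
\]
This is a step function of $u$.
At each interior multiple of $1/m$, the slope $\theta_m'$ drops by $2/m$, while $\partial_1D$ changes by at most $2/m$.
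Hence $\Lambda_mD$ is SI.

A substitution gives $\int G=\rho_S(D)/96$, which proves the formula for rho.
For xi, note that $\partial_1G(\cdot,v)$ has integral zero and is constant on each interval $(\frac{i-1}m,\frac im)$, where $\theta_m'$ is the average of $1-2u$.
Therefore
\[
 \xi(C_0+G)-\xi(C_0)\ge12\int\partial_1C_0\,\partial_1G=3\int(1-2u)\,\partial_1G=6\int G=\tfrac1{16}\rho_S(D).
\]
For tau, put $F=D-\Pi$, and let $\mu_F$ and $\mu_G$ be the signed measures of $F$ and $G$.
By the symmetry of $\int C\de\mu_D$, we have $\tau(D)=\frac23\rho_S(D)+4\int F\de\mu_F$ and
\[
 \tau(C_0+G)-\tau(C_0)=8\int G\de\mu_{C_0}+4\int G\de\mu_G=\tfrac1{12}\rho_S(D)+\tfrac1{16}\cdot4\int F\de\mu_F .
\]
Combining the two identities gives the claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:riesz}]
For a dyadic rectangle $R$, let $\chi_R$ be the Haar function that equals $1$ on the lower left and upper right quarters of $R$, equals $-1$ on the other two, and vanishes elsewhere.
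The primitive $\int_0^u\int_0^v\chi_R$ is a product of two tent functions.
It vanishes outside the interior of $R$ and has integral $|R|^2/16$.

For $j=0,\dots,k-1$, let $f_j$ be the sum of $\chi_R$ over those dyadic rectangles of width $2^{-j}$ and height $2^{j-2k}$ that contain none of the points.
There are at least $m^2/2$ of them.
Put
\[
 d=\prod_{j=0}^{k-1}\bigl(1+\tfrac14f_j\bigr)=1+\sum_{S\ne\emptyset}4^{-\#S}f_S>0,\qquad f_S=\prod_{j\in S}f_j .
\]
Let $j=\min S$ and $l=\max S$, and let $R$ be a dyadic rectangle of width $2^{-l}$ and height $2^{j-2k}$.
On $R$, only $f_l$ varies with $u$ and only $f_j$ varies with $v$.
So $f_S$ equals $0$ or $\pm\chi_R$ there, and it is $0$ if $R$ contains one of the points.
It follows that $d$ is the density of a copula $D$ that agrees with $\Pi$ at the points.

The density is constant in $u$ on the strips of width $1/m$, and all rectangles above have height less than $1/m$.
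Hence $\partial_1D(u,v)=v$ at the multiples $v$ of $1/m$, and $D$ is $m$-flat.

Each singleton $S$ contributes at least $\frac14\cdot\frac12\cdot\frac1{16}m^{-2}$ to $\int(D-\Pi)$.
A set $S$ with $l-j=t\ge1$ contributes at most $4^{-\#S}2^{-t}m^{-2}/16$ in absolute value.
For fixed $j$ and $t$, the weights $4^{-\#S}$ sum to at most $\frac1{16}(\frac54)^{t-1}$.
Thus
\[
 \rho_S(D)=12\int(D-\Pi)\ge\frac{12k}{16m^2}\Bigl(\frac18-\frac1{16}\sum_{t\ge1}\Bigl(\frac54\Bigr)^{t-1}2^{-t}\Bigr)=\frac{k}{32m^2}. \qedhere
\]
\end{proof}

\end{document}
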